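\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{\bf Collapse and Recovery in Partition-Based Graph Learning with Pseudo-Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random partition models learn covariate-dependent graphs by giving each cluster its own graphical model. They are made scalable by replacing the likelihood in each cluster with a pseudo-likelihood. We prove that this substitution, which is valid for homogeneous data, destroys graph recovery when the partition is unknown. In the pseudo-likelihood PxG model of Niu, Ni, Pati and Mallick, the posterior sorts $n$ observations into clusters of size of order $n^{2/3}$, each lying close to a hyperplane. The fitted squared partial correlations tend to one, and the estimated graph tends to the complete graph, whatever the true graph is. Only density and moment bounds are needed, and the number $q$ of nodes may grow almost as fast as $n^{1/3}$. We then find the exact remedy. If the pseudo-likelihood in each cluster is raised to a power $w$, then for fixed $q\ge3$ the subject-level graphs are recovered if and only if $w\le1/q$. Under a prior with maximum degree $\Delta$, any $w<1/(2\Delta+1)$ suffices, even when $q$ is nearly exponential in $n$. For Ising models on any given graph, the critical power is the reciprocal of the fractional chromatic number.
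\end{abstract}

\noindent{\it Keywords:} Product partition model; pseudo-likelihood; posterior inconsistency; covariate-dependent graph; graph selection consistency.

\section{Introduction}

An undirected graphical model records which pairs of variables remain dependent given all the others. In a heterogeneous population, such as a cohort of cancer patients, this graph can change from subject to subject, and one would like to learn it as a function of covariates. \citet{niu} introduced the PxG model for this purpose. It clusters the subjects with the help of their covariates, fits a Gaussian graphical model in each cluster, and averages over the partition.

PxG has two versions. One uses the Gaussian likelihood with a G-Wishart prior and is expensive for larger graphs. The other uses the pseudo-likelihood of \citet{besag75}, and it is the version applied in their 50-node simulation and their breast cancer analysis. Their theory concerns prior support and density estimation under the exact likelihood. It leaves open the question that motivates the model: do the estimated graphs converge to the true ones?

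We answer this question for the pseudo-likelihood version. A toy example shows the difficulty. Let $y_1,y_2$ be independent standard normal variables. Regress each on the other with coefficient $b$ and unit variance, and mix the pseudo-likelihoods for $b$ and $-b$ with equal weights. The ratio of this mixture to the true pseudo-likelihood is
\[
\exp\{-b^2(y_1^2+y_2^2)/2\}\cosh(2by_1y_2),
\]
whose expected logarithm is $b^2+O(b^4)$. Two clusters with a false edge therefore beat the truth by a margin proportional to $n$. We determine where this process of splitting ends, and exactly what stops it.

\medskip\noindent\textbf{Existing literature on pseudo-likelihoods and mixtures.}
For a homogeneous sample, node-wise regression has strong guarantees in both frequentist and Bayesian forms \citep{mb,leppa,atchade}. For covariate-dependent graphs, \citet{kolar} and \citet{dasgupta} analyze node-wise regressions with kernel weights. Their weights depend only on the covariates, whereas the allocations in a mixture also depend on the responses. Pseudo-likelihood kernels have been used in other Dirichlet process mixtures, for example for networks \citep{ren}. \citet{carter} point out that a pseudo-likelihood used as a spatial prior is not a probability distribution. We know of no earlier description of the limiting posterior of a pseudo-likelihood mixture.

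Mixtures are known to overestimate the number of clusters \citep{miller,cai} and to degenerate when the dimension diverges at a fixed sample size \citep{chandra}. With a correctly specified kernel, however, the surplus clusters can hold a vanishing share of the sample \citep{ascolani}. The failure found here involves almost every observation. It occurs with two nodes, and with every conditional distribution correctly specified.

\medskip\noindent\textbf{Outline of the approach.}
A slab of width $\delta$ around a generic hyperplane holds a fraction of order $\delta$ of the data. Inside the slab, each of the $q$ coordinates can be predicted from the others to accuracy of order $\delta$. The pseudo-likelihood thus counts one linear constraint $q$ times. At power $w$, slicing the sample into slabs gains a factor $\delta^{-wq}$ per observation and costs a factor $\delta$. For $wq>1$, we combine this construction with a uniform bound on how flat a subset of the sample can be. This forces the matrix of fitted regressions in a typical cluster to be nearly of rank one.

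For small $w$, we show that the tempered pseudo-likelihood ratio has mean below one by a quantified amount. Having mean at most one is the gradient condition of \citet{lindsay} and the central condition of \citet{erven}. \citet{nguyen} proved it, by H\"older's inequality, for composite likelihoods whose weights sum to one. Our version for sparse graphs uses the coding sets of \citet{besag74} and the fractional covering argument of \citet{janson}. The step from such inequalities to risk bounds follows \citet{zhang}.

\medskip\noindent\textbf{Novelties of the results.}
\textbf{(1) Collapse.} We identify the cluster sizes, residual variances, partial correlations and graphs produced by the pseudo-likelihood PxG posterior. Their orders and limits do not depend on the truth.
\textbf{(2) An exact threshold.} At $w=1/q$ the behavior switches from collapse to consistent recovery of a graph that varies with general covariates. To our knowledge, this is the first graph selection guarantee for partition averaging.
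\textbf{(3) High dimensions.} With a degree bound in the prior, the power need not depend on $q$, and recovery holds whenever $\log q=o(n)$.
\textbf{(4) Other models.} The untempered posterior also fails for Ising models, where we find the critical power for every graph.

Section~\ref{sec:general} sets up the problem. Section~\ref{sec:model} specifies the prior and states the theorems, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\section{General Formulation}\label{sec:general}

We observe independent copies $(x_i,y_i)$, $i\le n$, of a covariate $x\in\mathbb R^p$ and a response $y\in\mathbb R^q$, with $q\ge2$. A parameter $\theta$ assigns to each node $s$ a variance $\tau_s>0$ and a vector $\beta_s\in\mathbb R^q$ with $\beta_{ss}=0$. Its pseudo-likelihood is
\[
Q_\theta(y)=\prod_{s=1}^qN(y_s\mid\beta_s^Ty,\tau_s).
\]
The factors are the full conditionals of $N_q(0,\Omega^{-1})$ when $\beta_{st}=-\omega_{st}/\omega_{ss}$ and $\tau_s=1/\omega_{ss}$. In that case $\beta_{st}\beta_{ts}$ is the squared partial correlation of nodes $s$ and $t$.

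Observation $i$ has a cluster label $z_i$. Cluster $j$ has a parameter $\theta_j$ and a covariate parameter $\xi_j=(\mu_j,\sigma_j^2)$. Write $\phi_\xi$ for the density of $N_p(\mu,\sigma^2I)$. Given a prior $\Pi$ and a fixed power $w>0$, the posterior is
\begin{equation}\label{eq:post}
d\Pi_n\ \propto\ \prod_{i=1}^nQ_{\theta_{z_i}}(y_i)^w\,\phi_{\xi_{z_i}}(x_i)\ d\Pi .
\end{equation}
\citet{niu} use $w=1$. The power in \eqref{eq:post} acts inside each cluster. It differs from the power in their fractional posterior, which acts on the whole mixture density.

\section{Tempered Partition-Based Graphical Model}\label{sec:model}

\subsection{Covariate-dependent partition prior}

The labels are drawn independently from the weights $V_j\prod_{l<j}(1-V_l)$, where the $V_j$ are independent $\mathrm{Beta}(1,\alpha)$ variables. We allow truncation at $K\in\{2,3,\dots,\infty\}$, with $V_K=1$ if $K$ is finite. The $\xi_j$ are independent with a normal--inverse-gamma prior. For $K=\infty$ this gives the product partition model with covariates \citep{muller} used in PxG. A finite $K$ gives the target of the blocked Gibbs sampler of \citet{niu}.

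\subsection{Graphical prior}

Let $\cF$ be a family of graphs on $\{1,\dots,q\}$. Independently in each cluster, draw a candidate graph $F$ uniformly from $\cF$, and draw independent variances $\tau_s\sim\mathrm{IG}(a_1,a_2)$. For each ordered pair $(s,t)$ adjacent in $F$, independently draw
\[
g_{st}\sim\mathrm{Bernoulli}(\alpha_G),\qquad
\beta_{st}\mid g_{st},\tau_s\sim N(0,\eta_{g_{st}}\tau_s),
\]
where $0\le\eta_0\le\eta_1/2$. For all other pairs set $g_{st}=\beta_{st}=0$. We regard $F$ and $g$ as part of $\theta$, and write $H$ for the prior of one pair $(\theta,\xi)$.

We call the prior \emph{unrestricted} if $\cF$ contains only the complete graph. This is exactly the prior of \citet{niu}. The hyperparameters are fixed, except that $\eta_0$ may depend on $n$, as may $\alpha_G$ in Theorem~\ref{th:collapse}.

\subsection{Partition averaging}

The partition-averaged inclusion probability for observation $i$ is $\widehat p_{st}(i)=\Pi_n(g_{st}^{z_i}=1)$. As in PxG, the estimated graph $\widehat G_i$ joins $s$ and $t$ when $\max\{\widehat p_{st}(i),\widehat p_{ts}(i)\}>1/2$.

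We describe the posterior through the cluster of a typical observation. The symbols $\PP$ and $\E$ refer to the following experiment: generate the data, draw from $\Pi_n$, and independently choose an observation $i$ and an ordered pair $s\ne t$ uniformly. In this experiment, $N$ is the size of the cluster containing $i$, and $\theta=(F,g,\beta,\tau)$ is its parameter. Thus $\PP(g_{st}=1)=\E\,\widehat p_{st}(i)$.

The constants $c,C>0$ may depend on $w$, $p$, the fixed hyperparameters and the constants in the hypotheses. They do not depend on $n$, $K$ or $\eta_0$, nor on $q$ unless $q$ is said to be fixed.

\subsection{Theoretical properties}

\subsubsection{Collapse to the complete graph}

\begin{assumption}\label{as:weak}{\normalfont(Density and moment bounds).}
The covariate has a density $f\le B$, with $\E\|x\|^2\le B$. The response satisfies $\E yy^T\preceq BI$. Given $x$, every orthogonal projection of $y$ of dimension at most four has a density bounded by $B$.
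\end{assumption}

The conditions on $y$ hold if, given $x$, it is any mixture of centered Gaussians whose covariance eigenvalues lie in a fixed compact subset of $(0,\infty)$. This includes pure noise and the mixtures in the contraction theorem of \citet{niu}.

For $n\ge8$, let $m$ be the largest even integer not exceeding $\min(K,n^{1/3})$.

\begin{theorem}\label{th:collapse}{\normalfont(Collapse).}
Suppose that Assumption~\ref{as:weak} holds, the prior is unrestricted, and $w>1/q$. Let $q\le m^{1-\epsilon}$ for a fixed $\epsilon\in(0,1/2]$, and let $\alpha_G\ge e^{-m}$. Then
\begin{equation}\label{eq:complete}
\E\,\widehat p_{st}(i)\ \ge\ 1-\frac{C}{\log m}.
\end{equation}
Moreover, as $m\to\infty$:
\begin{enumerate}
\item[(a)] $\log(mN/n)$ and $\log(m^2\tau_s/q)$ are bounded in probability;
\item[(b)] the responses in the cluster lie at root mean square distance $O_{\PP}(1/m)$ from a hyperplane through the origin;
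\item[(c)] $\beta_{st}\beta_{ts}\to1$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:collapse}.\end{proof}

By \eqref{eq:complete}, the edge density of $\widehat G_i$ tends to one. For fixed $q$, the graph $\widehat G_i$ is complete with probability tending to one. When $K=\infty$, a typical cluster has size of order $n^{2/3}$ and residual variances of order $qn^{-2/3}$. Neither a point-mass spike nor a prior edge probability as small as $e^{-m}$ prevents this. The bound \eqref{eq:complete} also applies to a large fixed truncation level.

\subsubsection{Graph recovery}

The fractional chromatic number $\chi_f(F)$ is the smallest $\chi$ for which some random independent set of $F$ contains each node with probability $1/\chi$. It is at most the chromatic number.

\begin{assumption}\label{as:smooth}{\normalfont(A covariate-dependent Gaussian graph).}
The covariate has a fixed density $f\le B$ on $[0,1]^p$, and $y\mid x\sim N_q\{0,\Omega^0(x)^{-1}\}$. The eigenvalues of $\Omega^0(x)$ lie in $[1/B,B]$, and its entries are $\nu$-H\"older with constant $B$, for some $\nu\in(0,1]$. For each $x$, its graph $G^0(x)$ is contained in a member of $\cF$. All members of $\cF$ have maximum degree at most $\Delta$, and $\chi_f(F\cup F')\le\chi$ for all $F,F'\in\cF$.
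\end{assumption}

For the unrestricted prior with fixed $q$, one can take $\chi=q$. If $\cF$ consists of all graphs of maximum degree at most $\Delta$, one can take $\chi=2\Delta+1$ for every $q$.

Let $\theta^0(x)$ collect the true regression parameters. Define the node-wise loss and the risk by
\[
d_s^2(\theta,x)=\min\big\{1,\ \|\beta_s-\beta^0_s(x)\|^2+|\tau_s-\tau_s^0(x)|^2\big\},\qquad
\cR_n=\E\,d_s^2(\theta,x_i).
\]

\begin{theorem}\label{th:recover}{\normalfont(Recovery by partition averaging).}
Suppose that Assumption~\ref{as:smooth} holds and $K=\infty$. Let either $w<1/\chi$, or $w=1/q$ with the unrestricted prior and fixed $q\ge3$.
\begin{enumerate}
\item[(a)] If $\log q=o(n)$, then $\cR_n\to0$ uniformly in $\eta_0$. For all $n,q\ge2$,
\[
\cR_n\le C\bigg\{\Big(\frac{\log(nq)}n\Big)^{2\nu/(2\nu+p)}+\frac{\log n}q\bigg\}.
\]
\item[(b)] Let $0<\eta_0\le c$ and $\lambda=\{32B^3\eta_0\log(1/\eta_0)\}^{1/2}$. Let $e_i$ count the false edges of $\widehat G_i$ together with the missed edges that have $|\omega^0_{st}(x_i)|\ge\lambda$. Then
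\[
\E\,e_i/q\le C\,\cR_n/\eta_0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:recover}.\end{proof}

For $q\ge n$, the bound in (a) is the usual rate for estimating a $\nu$-H\"older function of $p$ variables, with $n$ replaced by $n/\log q$. The prior does not depend on $\nu$. The level $\lambda$ in (b) is the resolution set by the width of the spike.

\begin{corollary}{\normalfont(Exact threshold).}
Fix $q\ge3$, and take the unrestricted prior with $K=\infty$. Fix a distribution satisfying Assumption~\ref{as:smooth} for which $G^0(x)$ is not almost surely complete. If $\eta_0\to0$ sufficiently slowly, then
\[
\PP\{\widehat G_i=G^0(x_i)\}\to1\quad\text{if and only if}\quad w\le1/q .
\]
\end{corollary}
\begin{proof}
For $w\le1/q$, take $\eta_0\to0$ with $\cR_n/\eta_0\to0$. Apply Theorem~\ref{th:recover}(b), and note that $\PP\{0<|\omega^0_{st}(x)|<\lambda\}\to0$. For $w>1/q$, apply Theorem~\ref{th:collapse}.
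\end{proof}

\subsubsection{Thresholds for other graphs and models}

A degree bound alone does not remove the need for tempering, and neither does a bounded kernel. To make the second point, consider a binary version of the model on a graph $F$. Here $y\in\{0,1\}^q$, and $Q_\theta$ is the product of logistic regressions of each $y_s$ on an intercept and its neighbors in $F$. The coefficients $\theta=(\theta_s)$ have a continuous positive prior density. The truth is an Ising model on $F$ whose parameters are $\nu$-H\"older in $x$, with $f$ as in Assumption~\ref{as:smooth}. We define $\cR_n$ using $d_s=\min\{1,\|\theta_s-\theta_s^0(x)\|\}$.

\begin{theorem}\label{th:other}{\normalfont(Critical powers).}
Fix $q$ and let $K=\infty$.
\begin{enumerate}
\item[(a)] In the Gaussian model, suppose that Assumption~\ref{as:weak} holds and some member of $\cF$ has a clique of size $\kappa\ge2$ with $w>1/\kappa$. Then $\PP(\min_s\tau_s\le n^{-c})\ge c$ for all large $n$.
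\item[(b)] In the binary model, if $w<1/\chi_f(F)$, then $\cR_n\to0$ for every truth. If $w>1/\chi_f(F)$, then $\liminf\cR_n>0$ for some truth that is constant in $x$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:other}.\end{proof}

Suppose $\cF$ consists of one perfect graph, for example a decomposable graph or a square lattice. The Gaussian critical power is then the reciprocal of the clique number, for every truth in Assumption~\ref{as:smooth}. For the family of all graphs of maximum degree at most $\Delta<q$, it lies between $1/(2\Delta+1)$ and $1/(\Delta+1)$.

\section{Discussion}\label{sec:disc}

In a regular homogeneous model, the power on a pseudo-likelihood affects the spread of the posterior but not its limit. In a partition model it decides whether the limit is the true graph or the complete graph. Under the unrestricted prior the correction is simple to implement. One raises $Q_\theta$ to the power $w$ in the allocation step, and multiplies the cluster sizes and Gram matrices by $w$ in the regression updates. Conjugacy and parallel updating are preserved.

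The theorems concern the posterior itself. We have not studied mixing times or run experiments. A short chain may stay near a sensible partition, so the results do not contradict the simulations of \citet{niu}. Nor do they bear on the G-Wishart version, for which we leave graph selection consistency open. Theorem~\ref{th:recover} assumes that $y$ is Gaussian given $x$, so it does not cover heterogeneity left unexplained by the covariates. We have also not closed the gap between the two bounds for the degree-restricted prior.

\appendix

\section{Two Lemmas on the Normalizing Constant}

For a reference function $b(x,y)>0$, put
\[
\ell(\theta,\xi;x,y)=\frac{Q_\theta(y)^w\phi_\xi(x)}{b(x,y)f(x)},\qquad
Z_n=\int\prod_{i=1}^n\ell(\theta_{z_i},\xi_{z_i};x_i,y_i)\,d\Pi .
\]
The posterior does not depend on $b$. The integral is finite because inverse-gamma variables have all negative moments.

\begin{lemma}\label{lem:Z}
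(i) If $A(\theta,x)\ge\E\{Q_\theta(y)^w/b(x,y)\mid x\}$ for each fixed $\theta$, then
\[
\E\log A(\theta,x_i)\ge n^{-1}\E\log Z_n .
\]
(ii) Let $k\le K$ be finite, let $(\pi_j)_{j\le k}$ be a probability vector, and let $U_1,\dots,U_k$ be sets of positive $H$-measure. Draw $(\theta_j,\xi_j)$ from $H$ conditioned on $U_j$, independently of each other and of $(x,y)$. Then
\[
\frac1n\E\log Z_n\ge\E\log\sum_{j\le k}\pi_j\ell(\theta_j,\xi_j;x,y)-\frac1n\sum_{j\le k}\{C\log n-\log H(U_j)\}.
\]
\end{lemma}

\begin{proof}
(i) For fixed $(\theta,\xi)$, the ratio $\ell/A$ has mean at most $\int\phi_\xi=1$. Fubini's theorem and the independence of the observations give
$\E\{Z_n\prod_{l\le n}A(\theta_{z_l},x_l)^{-1}\}\le1$. Apply Jensen's inequality.

(ii) Let $z\in\{1,\dots,k\}^n$ have counts $n_j$, and put $n_{>j}=\sum_{l>j}n_l$. With $V\sim\mathrm{Beta}(1,\alpha)$, the prior probability of $z$ is at least
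\[
\prod_{j\le k}\E\{V^{n_j}(1-V)^{n_{>j}}\}
=\frac{\Gamma(\alpha)}{\Gamma(n+\alpha)}\prod_{j\le k}\frac{\alpha\,n_j!}{\alpha+n_j+n_{>j}}
\ge n^{-Ck}\frac{\prod_jn_j!}{n!}\ge n^{-Ck}\prod_i\pi_{z_i}.
\]
The last step holds because a multinomial probability is at most one. Summing over $z$ gives
\[
Z_n\ge n^{-Ck}\int\prod_i\sum_j\pi_j\ell(\theta_j,\xi_j;x_i,y_i)\,dH^{\otimes k}.
\]
Restrict the integral to $\prod_jU_j$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:slab}{\normalfont(Slicing into slabs).}
Suppose that Assumption~\ref{as:weak} holds, some $F\in\cF$ has a clique $\mathcal C$ of size $\kappa\ge2$, and $mq\log(nq/\alpha_G)\le3n$. With $b\equiv1$,
\[
n^{-1}\E\log Z_n\ge\frac{w\kappa}2\log\frac{m^2}\kappa-\log m-Cq .
\]
\end{lemma}

\begin{proof}
Split $\mathcal C$ into sets $\mathcal C_1,\mathcal C_2$ whose sizes differ by at most one. For $j\le m$ let $\psi_j=(j-\frac12)\pi/m$. Let the vector $v^j$ equal $\cos\psi_j$ on $\mathcal C_1$, $\sin\psi_j$ on $\mathcal C_2$, and zero elsewhere. Since $m$ is even, $|v^j_s|\ge1/m$ on $\mathcal C$. For $s\in\mathcal C$ and $t\ne s$, set
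\[
\beta^*_{st}=-v^j_t/v^j_s,\qquad \tau_s^*=\kappa/(mv^j_s)^2 .
\]
For $s\notin\mathcal C$, set $\beta_s^*=0$ and $\tau^*_s=1$.

Let $U_j$ be the set where the candidate graph is $F$, all its indicators equal one, $\tau_s\in[\tau_s^*,2\tau_s^*]$, $|\beta_{st}-\beta^*_{st}|\le1/(nq)$, and $\xi$ lies in a fixed compact set with nonempty interior. On $U_j$ we have $\tau_s\le2q$ and $(1+\|\beta_s\|^2)/\tau_s\le Cm^2$. The normal and inverse-gamma densities therefore give
\[
-\log H(U_j)\le Cqm^2+Cq^2\log(nq/\alpha_G).
\]
Since $m^3\le n$, the term subtracted in Lemma~\ref{lem:Z}(ii), with $k=m$, is at most $Cq$.

The variables $S_l=\kappa^{-1/2}\sum_{s\in\mathcal C_l}y_s$, $l=1,2$, have densities and second moments at most $C$. Write $(S_1,S_2)=\pm\varrho(\sin\psi,-\cos\psi)$ with $\varrho\ge0$ and $\psi\in[0,\pi)$. Choose $j$ with $|\psi-\psi_j|\le\pi/(2m)$. Then
\[
|y^Tv^j|\le\frac{\pi\varrho\sqrt\kappa}{2m},\qquad
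\min_{s\in\mathcal C}|v_s^j|\ge\frac{\min(|S_1|,|S_2|)}{3\varrho}.
\]
The second bound follows from $|\sin\psi|\le|\sin\psi_j|+\pi/(2m)\le3|\sin\psi_j|$ and its analogue for the cosine. The logarithm of its right side has mean at least $-C$.

For $s\in\mathcal C$, the residual at $\beta_s^*$ is $y^Tv^j/v_s^j$. Hence, throughout $U_j$,
\[
\log Q_\theta(y)\ge\frac\kappa2\log\frac{m^2}\kappa+\sum_{s\in\mathcal C}\log|v^j_s|-C(q+\kappa\varrho^2+\|y\|^2).
\]
Also $\log\{\phi_\xi(x)/f(x)\}\ge-C(1+\|x\|^2)$. Apply Lemma~\ref{lem:Z}(ii) with equal weights $1/m$, keeping only the term of the chosen $j$.
\end{proof}

\section{Proof of Theorem \ref{th:collapse}}\label{app:collapse}

Let $S$ be the cluster containing $i$. Define the $q\times q$ matrix $M$ by
\[
M_{ss}=(q\tau_s)^{-1/2},\qquad M_{st}=-\beta_{st}(q\tau_s)^{-1/2}\quad(t\ne s),
\]
and put $X_s=qM_{ss}/m=\{q/(m^2\tau_s)\}^{1/2}$. We show that $M$ has a large diagonal and is nearly of rank one. Its off-diagonal entries must then be large as well. Write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

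\medskip\noindent\emph{Step 1: the diagonal is large.}
For fixed $\theta$, each residual $y_s-\beta_s^Ty$ has conditional density at most $B$ given $x$. In $Q_\theta^w$, bound all the exponential factors by one except that of the node with the smallest variance. This gives
\[
\E\{Q_\theta(y)^w\mid x\}\le C\Big(\prod_s\tau_s^{-w/2}\Big)\min_s\tau_s^{1/2}\le C\prod_s\tau_s^{-(w-1/q)/2}.
\]
Use the right side as $A$ in Lemma~\ref{lem:Z}(i). Lemma~\ref{lem:slab} applies with $\kappa=q$, because $q\le m\le n^{1/3}$ and $\alpha_G\ge e^{-m}$. Together they yield
\[
\frac{wq-1}2\,\E\log\frac1{\tau_s}\ge\frac{wq}2\log\frac{m^2}q-\log m-Cq
=\frac{wq-1}2\log\frac{m^2}q-\frac12\log q-Cq .
\]
For fixed $w$, the ratio $q/(wq-1)$ is bounded over integers $q>1/w$. Therefore
\begin{equation}\label{eq:lowX}
\E\log X_s\ge-C .
\end{equation}

\medskip\noindent\emph{Step 2: a bound from conjugacy.}
Given the data and all other variables, $1/\tau_s$ has a gamma distribution. Its shape is at most $C(N+q)$, and its rate is at least
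\[
c\Big\{1+\|\beta_s\|^2+\sum_{l\in S}(y_{ls}-\beta_s^Ty_l)^2\Big\}.
\]
A gamma variable times its rate has mean equal to its shape. Averaging over $s$ shows that
\begin{equation}\label{eq:W}
W:=\frac{\|M\|_F^2+\sum_{l\in S}\|My_l\|^2}{N+q}\quad\text{satisfies}\quad\E W\le C .
\end{equation}
Let $D=\min(n^{1/3},n/N)$. The average of $n/N$ over $i$ is the number of occupied clusters. Hence $\E(n/N)\le K$ and $\E D\le2m$.

\medskip\noindent\emph{Step 3: large subsets cannot be too flat.}
We use the relative Vapnik--Chervonenkis inequality \citep[Theorem 5.1]{bbl}. For a class of sets $T$ with shatter coefficients $\mathcal S(\cdot)$, the empirical measure $P_n$ of a sample from $P$ satisfies
\[
\Pr\Big\{\sup_T\frac{P_nT-PT}{\sqrt{P_nT}}>a\Big\}\le4\mathcal S(2n)e^{-na^2/4}.
\]
For intersections of at most eight half-spaces in $\mathbb R^q$, we have $\mathcal S(2n)\le(2n+1)^{8(q+1)}$. So there is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all such sets,
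\[
nP_nT\le2nPT+Cq\log n .
\]

Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $N^{-1}\sum_{l\in S}y_ly_l^T$, with orthonormal eigenvectors $o_1,\dots,o_q$. Fix $r\le\min(4,q)$. By Markov's inequality, at least half of the cluster lies in
\[
T=\{y:|o_k^Ty|\le(2r\lambda_r)^{1/2}\text{ for all }k\le r\}.
\]
Assumption~\ref{as:weak} gives $PT\le C\lambda_r^{r/2}$. Call the cluster \emph{regular} if $\mathcal E$ holds and $N\ge C_1q\log n$, where $C_1$ is a large constant. For a regular cluster we conclude that $\lambda_r\ge c(N/n)^{2/r}$. Also, \eqref{eq:W} gives
\begin{equation}\label{eq:energy}
\sum_k(1+N\lambda_k)\|Mo_k\|^2\le2WN .
\end{equation}
It follows that
\begin{equation}\label{eq:tail}
\sum_{k\ge r}\|Mo_k\|^2\le CW\min\{N,(n/N)^{2/r}\}.
\end{equation}
For $r=1,2,4$, the minimum is at most $D^2$, $D^{3/2}$ and $D$, respectively.

\medskip\noindent\emph{Step 4: $M$ is nearly of rank one.}
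Put $v=o_1$. Let $u=Mv$ if the cluster is regular, and $u=0$ otherwise. Write $M=uv^T+M'$. For a regular cluster, \eqref{eq:tail} and the Cauchy--Schwarz inequality give
\[
\|u\|\le C\sqrt W\,D,\qquad
\|M'\|_*\le\sum_{k\ge2}\|Mo_k\|\le C\sqrt W\,\big(D^{3/4}+\sqrt{qD}\big).
\]
In the other cases we use $\|M\|_*\le\{qW(N+q)\}^{1/2}$. If $N<C_1q\log n$, then $D\ge cn^{1/3}$, and since $q\le n^{(1-\epsilon)/3}$,
\[
\|M\|_*\le Cq\sqrt{W\log n}\le C\sqrt W\,D^{1-\epsilon/2}.
\]
Off $\mathcal E$, we have $\|M\|_*\le Cn\sqrt W$.

Let $Y=(1+\sqrt W)(1+D/m)$ on $\mathcal E$, and let $Y$ be $n$ times this quantity off $\mathcal E$. Since $q\le m^{1-\epsilon}$, in every case
\begin{equation}\label{eq:rank}
\|u\|\le CmY,\qquad\|M'\|_*\le Cm^{1-\epsilon/2}Y,\qquad\text{and}\qquad\E\log Y\le C .
\end{equation}
In particular, $q^{-1}\sum_sX_s=\mathrm{tr}(M)/m\le CY$. Jensen's inequality gives $\E\log(1+X_s)\le C$. Since $|\log X_s|\le2\log(1+X_s)-\log X_s$, \eqref{eq:lowX} implies
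\begin{equation}\label{eq:X}
\E|\log X_s|\le C .
\end{equation}
This proves the claim about $\tau_s$ in (a).

\medskip\noindent\emph{Step 5: a typical pair of nodes.}
Let $m$ be large and $2\le L\le m^{\epsilon/40}$. The pair $(s,t)$ is uniform and independent of $(u,v,M')$. Moreover, $\sum_a|M'_{aa}|\le\|M'\|_*$ and $\|M'\|_F\le\|M'\|_*$. By \eqref{eq:rank}, \eqref{eq:X} and Markov's inequality, with probability at least $1-C/\log L$ we have $Y\le L$ and, for all $a,a'\in\{s,t\}$,
\[
X_a\ge\frac1L,\qquad |u_a|\le\frac{L\|u\|}{\sqrt q},\qquad |v_a|\le\frac L{\sqrt q},\qquad |M'_{aa'}|\le\frac{L\|M'\|_*}q .
\]
Work on this event. Then $|M'_{aa'}|\le CL^2m^{-\epsilon/2}(m/q)$, so both $u_sv_s$ and $u_tv_t$ are at least $m/(2Lq)$. Both $|u_sv_t|$ and $|u_tv_s|$ are at most $CL^3m/q$, and their product is $u_sv_su_tv_t$. Each is therefore at least $cL^{-5}m/q$. Since $L^7m^{-\epsilon/2}\le m^{-\epsilon/4}$, we obtain
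\[
M_{aa'}=u_av_{a'}\{1+O(m^{-\epsilon/4})\}\qquad(a,a'\in\{s,t\}).
\]
Consequently
\begin{equation}\label{eq:pair}
\beta_{st}\beta_{ts}=\frac{M_{st}M_{ts}}{M_{ss}M_{tt}}=1+O(m^{-\epsilon/4}),\qquad
\frac{\beta_{st}^2}{\tau_s}=qM_{st}^2\ge\frac{cm^2}{L^{10}q}\ge cm^{1+\epsilon/2}.
\end{equation}
This proves (c).

On the same event, $u_sv_s\le L^2\|u\|/q$ gives $\|u\|\ge m/(2L^3)$. In particular, the cluster is regular. Now \eqref{eq:energy} gives $\lambda_1\le CL^8/m^2$, which proves (b). Next, \eqref{eq:tail} with $r=1$ gives
\[
cL^{-8}m^2\le N\le CL^4n/m .
\]
If $K\ge n^{1/3}$, then $m^2\ge n/(8m)$. If $K<n^{1/3}$, then $\PP\{N<n/(Lm)\}\le K/(Lm)\le2/L$. In both cases the proof of (a) is complete.

\medskip\noindent\emph{Step 6: the indicators.}
If $\eta_0=0$, then \eqref{eq:pair} already forces $g_{st}=1$. Otherwise put $\rho=\eta_1/\eta_0\ge2$ and $U=\beta_{st}^2/(\eta_1\tau_s)$. Given all other variables, and when $U\ge2$, the probability that $g_{st}=0$ is at most
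\[
\alpha_G^{-1}\sqrt\rho\,e^{-(\rho-1)U/2}\le e^{m-U/4}.
\]
Here we used $\sqrt\rho\le e^{(\rho-1)/2}$. Taking $L=m^{\epsilon/40}$ in Step 5 gives
\[
\PP(g_{st}=0)\le C/\log m+\exp(m-cm^{1+\epsilon/2}).
\]
This proves \eqref{eq:complete} for large $m$. Enlarging $C$ covers the remaining $m$. \qed

\section{Proof of Theorem \ref{th:recover}}\label{app:recover}

Throughout this appendix, take $b(x,y)=Q_{\theta^0(x)}(y)^w$.

\begin{lemma}\label{lem:coding}
Under the hypotheses of Theorem~\ref{th:recover}, every fixed $\theta$ with candidate graph in $\cF$ satisfies
\[
\E\{Q_\theta(y)^w/b(x,y)\mid x\}\le\exp\Big\{-c\sum_sd_s^2(\theta,x)\Big\}.
\]
\end{lemma}

\begin{proof}
Condition on $x$. Let $r_s$ be the ratio of the $s$th factors of $Q_\theta$ and $Q_{\theta^0(x)}$.

First suppose $a:=w\chi<1$. Let $F$ be the candidate graph of $\theta$, and choose $F'\in\cF$ containing $G^0(x)$. There is a probability distribution $(p_I)$ on the independent sets of $F\cup F'$ that covers each node with probability $1/\chi$. H\"older's inequality gives
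\begin{equation}\label{eq:holder}
\E\prod_sr_s^w\le\prod_I\Big(\E\prod_{s\in I}r_s^a\Big)^{p_I}.
\end{equation}
It suffices to bound each expectation on the right by $\exp(-c\sum_{s\in I}d_s^2)$.

Given $y_{I^c}$, the coordinates in $I$ are independent, and $r_s$ depends on them only through $y_s$. Put $\delta_s=\beta_s-\beta_s^0$ and $\tilde\tau_s=a\tau_s^0+(1-a)\tau_s$. A Gaussian integral gives
\[
\E(r_s^a\mid y_{I^c})=\rho_se^{-\gamma_s(\delta_s^Ty)^2/2},\qquad
\rho_s^2=\frac{(\tau^0_s)^a\tau_s^{1-a}}{\tilde\tau_s}\le1,\qquad\gamma_s=\frac{a(1-a)}{\tilde\tau_s}.
\]
The vector $\delta_s$ is supported on the neighbors of $s$ in $F\cup F'$. Its support therefore meets fewer than $4\Delta^2$ of the other supports. Greedy selection gives a set $I'\subseteq I$ with disjoint supports and $\sum_{I'}d_s^2\ge(4\Delta^2)^{-1}\sum_Id_s^2$.

Bound the conditional expectations for $s\notin I'$ by one. For $\Lambda\succeq0$,
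\[
\E e^{-y^T\Lambda y/2}=\det\{I_q+(\Omega^0)^{-1}\Lambda\}^{-1/2}\le\det(I_q+\Lambda/B)^{-1/2}.
\]
With $\Lambda=\sum_{I'}\gamma_s\delta_s\delta_s^T$, this yields
\[
\E\prod_{s\in I}r_s^a\le\prod_{s\in I'}\rho_s\big(1+\gamma_s\|\delta_s\|^2/B\big)^{-1/2}.
\]
As a function of $\tau_s/\tau_s^0$, the factor $\rho_s$ is unimodal with a nondegenerate maximum at one. So $\rho_s\le\exp[-c\min\{1,|\tau_s-\tau_s^0|^2\}]$. Also $\gamma_s\ge c$ when $|\tau_s-\tau_s^0|\le1$. Each factor of the last product is thus at most $e^{-cd_s^2}$, as required.

Now let $w=1/q$ with $q\ge3$ fixed. Let $P_0$ be the law of $y$, and let $dP_s=r_s\,dP_0$. Then $P_s$ is a centered Gaussian law that agrees with $P_0$ on $y_{-s}$. Under $P_s$, the regression of $y_s$ on $y_{-s}$ has parameters $(\beta_s,\tau_s)$. Let $\delta^2=\max_{s,t}\{1-\E(r_sr_t)^{1/2}\}$ be the largest squared Hellinger distance among $P_1,\dots,P_q$. By H\"older's inequality,
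\[
\E\prod_sr_s^{1/q}\le(1-\delta^2)^{2/q}.
\]
Given any two coordinates, choose a third node $t$. The laws $P_t$ and $P_0$ agree on those two coordinates. Hence every bivariate marginal of every $P_s$ is within Hellinger distance $\delta$ of that of $P_0$. If $\delta$ is below a small constant, the covariance matrices of $P_s$ and $P_0$ thus differ by $O(\delta)$. So do their regression parameters, and $d_s\le C\delta$. For larger $\delta$ this bound holds because $d_s\le1$. The lemma follows.
\end{proof}

\noindent\emph{Proof of (a).}
Lemmas~\ref{lem:Z}(i) and~\ref{lem:coding} give $cq\cR_n\le-n^{-1}\E\log Z_n$.

Divide $[0,1]^p$ into $k=h^{-p}$ cubes of side $h$ with centers $\bar x_j$, and let $\sigma\in(0,1]$. Define $U_j$ by the following conditions. The candidate graph is a fixed member of $\cF$ containing $G^0(\bar x_j)$, and all its indicators equal one. Each coefficient is within $1/n$ of $\beta^0_{st}(\bar x_j)$, and $0\le\tau_s-\tau_s^0(\bar x_j)\le1/n$. Finally, $\log\phi_\xi$ is within $\sigma$ of $\log\phi_{(\bar x_j,\sigma^2)}$ on $[0,1]^p$.

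Since $|\cF|\le q^{q\Delta}$, we have $-\log H(U_j)\le Cq\log(nq)+C_\sigma$, whatever the value of $\eta_0$. The formula for the Kullback--Leibler divergence between normal laws gives, on $U_j$,
\[
\E[\log\{Q_{\theta^0(x)}(y)/Q_\theta(y)\}\mid x]\le Cq(\|x-\bar x_j\|^{2\nu}+n^{-2}).
\]

Let $J\in\{1,\dots,k\}$ be a random label that is independent of $y$ given $x$. Put $\pi_j=\Pr(J=j)$, and let $f(x\mid j)$ be the density of $x$ given $J=j$. Abbreviate $\ell_j=\ell(\theta_j,\xi_j;x,y)$. Jensen's inequality over $J$ given $x$ shows that
\begin{equation}\label{eq:jensen}
\E\log\sum_j\pi_j\ell_j\ge\E\log\{\ell_Jf(x)/f(x\mid J)\}.
\end{equation}
With $\mathcal K=\E\log\{f(x\mid J)/\phi_{\xi_J}(x)\}$, Lemma~\ref{lem:Z}(ii) now yields
\begin{equation}\label{eq:risk}
\cR_n\le C\Big\{\E\|x-\bar x_J\|^{2\nu}+\frac{k\{\log(nq)+C_\sigma\}}n+\frac{\mathcal K}q\Big\}.
\end{equation}

For the rate, we may assume $\log(nq)\le n$, since $\cR_n\le1$. Take $\sigma=1$, and let $J$ index the cube containing $x$. Then $\mathcal K\le C+\log k$. The choice $1/h=\lceil\{n/\log(nq)\}^{1/(2\nu+p)}\rceil$ gives the stated bound.

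For consistency, fix $\sigma$ and $h\le\sigma^2$. Let $\zeta$ be an independent standard normal vector. Let $J$ index the cube containing the point of $[0,1]^p$ nearest to $x+\sigma\zeta$. Then $\|x-\bar x_J\|\le\sigma\|\zeta\|+\sqrt p\,\sigma^2$. Writing $\Ent$ for differential entropy, we get
\begin{align*}
-\E\log\phi_{\xi_J}(x)&\le\Ent(\sigma\zeta)+C\sigma,\\
\E\log f(x\mid J)&\le-\Ent(x\mid x+\sigma\zeta)=\Ent(x+\sigma\zeta)-\Ent(x)-\Ent(\sigma\zeta).
\end{align*}
The second line holds because $J$ is a function of $x+\sigma\zeta$. The densities of $x+\sigma\zeta$ are bounded by $B$, have uniformly Gaussian tails, and converge to $f$ almost everywhere as $\sigma\to0$. By dominated convergence,
\begin{equation}\label{eq:K}
\mathcal K\le\Ent(x+\sigma\zeta)-\Ent(x)+C\sigma\longrightarrow0\qquad(\sigma\to0).
\end{equation}
In \eqref{eq:risk}, let $n\to\infty$ and then $\sigma\to0$.

\medskip\noindent\emph{Proof of (b).}
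Put $T=\beta_{st}^2/\tau_s$. For a candidate edge, the conditional odds of $g_{st}=1$ given all other variables are
\[
\frac{\alpha_G}{1-\alpha_G}\sqrt{\frac{\eta_0}{\eta_1}}\exp\Big\{\frac T2\Big(\frac1{\eta_0}-\frac1{\eta_1}\Big)\Big\}.
\]
For small $\eta_0$, these odds are at most $1/4$ when $T\le\eta_0$, and at least $4$ when $T\ge4\eta_0\log(1/\eta_0)$.

Suppose $d_s^2\le\eta_0/(4B^2)$. Then $\tau_s\in[1/(2B),2B]$. If $\omega^0_{st}(x_i)=0$, it follows that $T\le\eta_0$. If $|\omega^0_{st}(x_i)|\ge\lambda$, then $|\beta_{st}|\ge\lambda/(2B)$, so $(s,t)$ is a candidate edge and $T\ge4\eta_0\log(1/\eta_0)$.

Call $(i,s)$ bad if $\Pi_n\{d_s^2>\eta_0/(4B^2)\}>1/4$. If it is not bad, then $\widehat p_{st}(i)\le1/4+1/5$ for every non-edge, and $\widehat p_{st}(i)\ge(3/4)(4/5)$ for every edge of strength at least $\lambda$. So every error counted by $e_i$ is caused by a bad node. Since $\sum_t\widehat p_{st}(i)\le\Delta$, a bad node causes at most $2\Delta$ false edges. It also causes at most $\Delta$ missed edges. By Markov's inequality, the expected fraction of bad pairs is at most $16B^2\cR_n/\eta_0$. \qed

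\section{Proof of Theorem \ref{th:other}}\label{app:other}

\emph{Proof of (a).}
Let $X=\max_s\log(1/\tau_s)$. Apply Lemma~\ref{lem:Z}(i) with $b\equiv1$ and $A=e^{wqX/2}$, and then Lemma~\ref{lem:slab}. This gives $(wq/2)\E X\ge(w\kappa-1)\log m-C$. Hence $\E X\ge3c\log n$ for some $c>0$ and all large $n$. The gamma conditionals used for \eqref{eq:W} give $\E e^X\le Cn$. The claim follows by taking expectations in
\[
X\le c\log n+\mathbf 1\{X>c\log n\}\log n+e^X/n .
\]

\medskip\noindent\emph{Proof of (b).}
Suppose $a=w\chi_f(F)<1$. Inequality \eqref{eq:holder} holds for the independent sets of $F$. Conditioning on $y_{I^c}$ shows that $\E\prod_{t\in I}r_t^a\le\E r_s^a$ for each $s\in I$. At some configuration $y_{-s}$, the fitted and true logits differ by at least $c\|\theta_s-\theta_s^0\|$. The true logits are bounded, and every configuration has probability at least $c$. Therefore $\E r_s^a\le1-cd_s^2$. Since $q$ is fixed, the conclusion of Lemma~\ref{lem:coding} holds. The Kullback--Leibler divergence between Bernoulli laws is at most the squared difference of their logits. The proof of Theorem~\ref{th:recover}(a) thus applies, with $\theta_j$ restricted to a ball of radius $1/n$ around $\theta^0(\bar x_j)$, and gives $\cR_n\to0$.

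Now suppose $w\chi_f(F)>1$. By linear programming duality, there are weights $\gamma_s\ge0$ with total $\chi_f(F)$ such that every independent set has weight at most one. Take the truth
\[
P_0(y)\propto\exp\Big\{L\Big(\sum_s\gamma_sy_s-\sum_{\{s,t\}\in F}y_sy_t\Big)\Big\},\qquad L>0 .
\]
Since $\gamma_s\le1$, switching off a node that has an active neighbor does not decrease the exponent. The exponent is therefore maximized on an independent set, where it is at most $L$. Hence $P_0(0)\ge2^{-q}e^{-L}$, whereas
\[
Q_{\theta^0}(0)=\prod_s(1+e^{L\gamma_s})^{-1}\le e^{-L\chi_f(F)}.
\]
Let $\theta^1=0$, so that $Q_{\theta^1}\equiv2^{-q}$, and let $r=(Q_{\theta^1}/Q_{\theta^0})^w$. For a large fixed $L$,
\[
\E r\ge2^{-q(1+w)}e^{L\{w\chi_f(F)-1\}}>1 .
\]
We can thus choose $\delta\in(0,1)$ with $\gamma:=\E\log(1-\delta+\delta r)>0$.

Take $b=Q_{\theta^0}^w$, and take $\pi_j$ and $\bar x_j$ as in the consistency argument of Appendix~\ref{app:recover}. Apply Lemma~\ref{lem:Z}(ii) with $2k$ components. Give weight $(1-\delta)\pi_j$ to a small neighborhood of $(\theta^0,\bar x_j,\sigma^2)$, and weight $\delta\pi_j$ to a small neighborhood of $(\theta^1,\bar x_j,\sigma^2)$. At the centers of these neighborhoods, the mixture in the lemma equals
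\[
\{1-\delta+\delta r(y)\}\sum_j\pi_j\phi_{(\bar x_j,\sigma^2)}(x)/f(x).
\]
By the argument for \eqref{eq:jensen} and \eqref{eq:K}, the expected logarithm of the second factor is at least $-\gamma/4$ for small $\sigma$. With sufficiently small fixed neighborhoods, we obtain $\liminf n^{-1}\E\log Z_n\ge\gamma/2$.

Each logistic log-probability is nonpositive and Lipschitz in $\theta_s$. Hence $(Q_\theta/Q_{\theta^0})^w\le\exp(C\sum_sd_s)$. Lemma~\ref{lem:Z}(i) now gives $\liminf\E\,d_s>0$, and so $\liminf\cR_n>0$. \qed

\end{document}
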